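\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title[A short proof of rough volatility from market making]{Rough Volatility from Algorithmic Market Making Follows from One Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recent work of Ramachandran shows that market makers who average past activity over many horizons
generate rough volatility in a scaling limit. However, the proof needs eight lemmas to compare the
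market with a Hawkes process, and it then defers to the argument of Jaisson and Rosenbaum. We give a
short and self-contained proof of the full theorem. The response of the market to an update is
nonincreasing, so its Laplace transform bounds it pointwise. An exponential moment of the activity is
then bounded by a multiple of its own square root. This yields one moment bound for the martingale
that drives the market. Tightness, the differentiability of the limit and the H\"older regularity of
its derivative are three applications of that bound. The same argument gives the limit for the mid
price.
\end{abstract}
\maketitle

\section{Introduction}

Order flow that excites itself almost to the point of instability, with a heavy-tailed memory, has a
rough process as its scaling limit \cite{JR16}. Ramachandran \cite{Ram26} derives such order flow from
market makers, called desks, that average past activity over different horizons. The main theorem of
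that paper \cite[Theorem~5.3]{Ram26} states that the accumulated size of their updates converges along
subsequences to the integral of a rough square-root process. However, its proof is long. Eight lemmas
show that the market asymptotically shares the relevant properties of a Hawkes process. The remaining
work is referred to \cite[Sections~4.1--4.4]{JR16}, where semimartingale limit theory identifies the
limit, and where its regularity comes from an iteration of H\"older exponents and from fractional
calculus.

In this work we prove the whole theorem from textbook tools. We follow one martingale $M^\T$, the
rescaled sum of the centered actions of the desks. For deterministic $g$ we bound every moment of
$\int g\,dM^\T$ in terms of the $L^2$ norm of $g$, up to an error that vanishes in the limit. Two
observations give this bound. First, the response to an update is nonincreasing, so a single value of
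its Laplace transform shows that it is at most $Ct^{\alpha-1}$, which is square integrable near zero.
Second, an exponential moment $\Lambda$ of the activity then satisfies $\Lambda\le C\sqrt\Lambda$.

We then apply the bound to three kinds of $g$. Indicators of intervals give tightness and uniform
integrability. A shift of the limiting response defines the derivative of the limit, and the
difference of two shifts gives its H\"older exponent in one step. Apart from this we need only the
conditional variance of $M^\T$ at fixed times. The Fourier estimate, the separate tightness proof for
the size of the updates and the analysis of squared jumps in \cite{Ram26} all drop out. So do the
iteration, the fractional calculus and the Mittag-Leffler asymptotics in \cite{JR16}.

\subsection{Related literature}
We know of no proof of the theorem other than that in \cite{Ram26}. Our proof draws on three lines of
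work, although it assumes none of their results.

\runin{Self-excitation close to instability}
Writing the intensity through the response, computing the Laplace transform of the response and
passing to the limit in the integrated equation are ideas of \cite{JR16}. Horst, Xu and Zhang
\cite{HXZ23} prove the stronger statement that the intensity itself converges, for one explicit kernel.
They use complete monotonicity to bound the response and its derivative, together with moment
estimates of all orders and a new tightness criterion. In discrete time, \cite{WCHW24} bounds the
response pointwise by a power, uses the criterion of \cite{HXZ23} and refers to \cite{JR16} for
regularity, while \cite{WWZ26} treats a model with marks. These works have Poisson noise and a kernel of
fixed shape. In the market of \cite{Ram26} the shape changes along the limit, and the noise consists of
Bernoulli variables with unequal weights. To handle the weights we keep the summation identity of
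\cite[Lemma~5.4]{Ram26}, which we rederive as \eqref{eq:summed}.

\runin{Stochastic Volterra equations}
Obtaining H\"older paths from Kolmogorov's criterion and the $L^2$ increments of a kernel is standard
\cite[Lemma~2.4]{ALP19}, as is the passage between a Volterra equation and its integrated form
\cite[Lemma~3.2]{ACLP21}. Here the moments that this route requires are inherited from the discrete
market, so no estimate has to be proved for the limiting equation.

\runin{Renewal sequences and exponential moments}
That the renewal sequence of a mixture of geometric laws is again such a mixture is classical
\cite{Hor70,Kal28}. We include a proof by the spectral theorem. Our exponential supermartingale is of the
type used by Freedman \cite{Fre75}, and we combine it with the Cauchy--Schwarz inequality as in the
usual proof of Novikov's criterion \cite[Section~VIII.1]{RY99}. Exponential moments of Hawkes processes
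have been studied before, for instance in \cite{Leb25}.

\subsection{Outline}
Section~\ref{sec:setting} describes the market and states the theorem. Section~\ref{sec:response}
treats the response, which is deterministic, and Section~\ref{sec:fluct} derives the moment bound and
the conditional variance. Section~\ref{sec:rough} passes to the limit.

\section{Setting: desks with many horizons}\label{sec:setting}

We first recall the part of the model of \cite{Ram26} that the theorem concerns
(Section~\ref{sec:desks}). We then state the theorem (Section~\ref{sec:theorem}) and rewrite the market
in the units of the limit (Section~\ref{sec:units}).

\subsection{The desks}\label{sec:desks}
Fix $\alpha\in(1/2,1)$ and $\tau_1>0$. The market runs in steps $n=0,1,\dots$ of length
$\gamma<\tau_1$. It has $K$ clusters of $2N$ desks each, and $k(i)$ denotes the cluster of desk $i$.
Cluster $l$ has the horizon $\tau_l=\tau_1\Omega^{l-1}$, where $\Omega>1$, the volume
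$w_l=\tau_l^{-\alpha}/\sum_k\tau_k^{-\alpha}$ and a size $\kappa_l>0$ of the updates per unit activity.
As in \cite[Theorem~5.3]{Ram26}, the contributions of the desks are frozen and equal within a cluster.
This means that an acting desk of cluster $l$ contributes $\nu_l=\kappa_lw_l/(2N)$.

Let $\xi_i(n)\in\{0,1\}$ indicate whether desk $i$ acts in step $n$, and let $\F_n$ be generated by the
actions before step $n$. Given $\F_n$, the $\xi_i(n)$ are independent with means $p_{k(i)}(n)$. For
parameters $p_0,\beta>0$, the size of the updates and the probabilities of acting are
\begin{equation}\label{eq:model}
 I_n=\sum_i\nu_{k(i)}\,\xi_i(n),\qquad
 p_l(n)=\min\Bigl\{p_0+\beta\sum_{m<n}\omega_l(n-m)\,I_m,\ 1\Bigr\},
\end{equation}
where $\omega_l(s)=(\gamma/\tau_l)(1-\gamma/\tau_l)^{s-1}$ for $s\ge1$. We write
\[
 \bar\kappa=\sum_l\kappa_lw_l,\qquad \varpi_l=\frac{\kappa_lw_l}{\bar\kappa},\qquad
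 \bar\nu=\sum_l\varpi_l\nu_l,\qquad a=\beta\bar\kappa,\qquad \phi=a\sum_l\varpi_l\,\omega_l .
\]
The weights $\varpi_l$ sum to one, and so does each memory $\omega_l$. Thus $a$ is the norm $\|\phi\|$ of
the kernel $\phi$.

\subsection{The limit theorem}\label{sec:theorem}
Fix a continuous function $\kappa$ on $[\tau_1,\infty)$ that lies between two positive constants and has
a limit $\kappa_\infty$ at infinity. Let
\[
 \Sigma_\infty=\int_{\tau_1}^\infty\kappa(\tau)\,\tau^{-1-\alpha}\,d\tau,\qquad
 \mathcal C_0=\frac{\kappa_\infty\,\Gamma(\alpha)\,\Gamma(1-\alpha)}{\Sigma_\infty},
\]
which is the constant $\mathcal C_0$ of \cite[Section~5.1]{Ram26} written out. For each time scale $\T$ we
consider one market. All its parameters except $\alpha$ and $\tau_1$ may depend on $\T$. With
$\bar I=p_0\bar\kappa/(1-a)$, the rescaled size of the updates is
\[
 \X^\T_t=\frac{\gamma}{\T}\sum_{0\le n\le\T t/\gamma}\frac{I_n}{\bar I},\qquad t\in[0,1].
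\]
Lastly, $\G$ denotes the function on $(0,\infty)$ with Laplace transform $1/(1+z^\alpha)$, extended by zero
to $(-\infty,0]$, and $F(t)=\int_0^t\G(s)\,ds$.

\begin{theorem}[{Rough limit of the updates \cite[Theorem~5.3]{Ram26}}]\label{thm:main}
In each market let the $\kappa_l$ be proportional to the $\kappa(\tau_l)$, and let
$\T^\alpha(1-a)=a\,\mathcal C_0$. Suppose that, as $\T\to\infty$,
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item $\Omega\to1$, $\tau_K/\T\to\infty$ and $\gamma/\T\to0$;
\item $p_0/(1-a)\to0$ and $\T(1-a)\,p_0\,\bar\kappa/(a\gamma\bar\nu)\to\mathcal C_2\in(0,\infty)$.
\end{enumerate}
Then along any sequence $\T_k\to\infty$ the laws of $\X^{\T_k}$ on the Skorokhod space $D[0,1]$ are
relatively compact. Each limit $\X$ is continuously differentiable, and on a suitable probability space
it satisfies
\begin{equation}\label{eq:limit}
 \X'_t=F(t)+\frac1{\sqrt{\mathcal C_2}}\int_0^t\G(t-s)\sqrt{\X'_s}\,dB_s,\qquad t\in[0,1],
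\end{equation}
with a Brownian motion $B$. Almost surely, $\X'$ is H\"older continuous on $[0,1]$ of every order below
$\alpha-1/2$.
\end{theorem}

The statement in \cite{Ram26} also carries two standing assumptions on the regime and on the book. We do
not need them beyond the recursion \eqref{eq:model}.

\subsection{The units of the limit}\label{sec:units}
From now on the assumptions of Theorem~\ref{thm:main} hold and $\T$ is large. The positive constants $c$, $C$
and $C_p$ may change between lines, but they do not depend on $\T$, on the cluster or on time. We write
$\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. Let
\[
 h=\frac\gamma\T,\qquad \eps=\frac{1-a}{a}=\mathcal C_0\T^{-\alpha},\qquad q=\frac{p_0}{1-a},\qquad
 \sigma^2=\frac{h\,\bar\nu}{\eps^2\bar I}.
\]
The second quantity in (R2) equals $a/\sigma^2$. As $\alpha>1/2$, we thus have
\begin{equation}\label{eq:regime}
 h\to0,\qquad \eps\to0,\qquad q\to0,\qquad \eps^2\T\to0,\qquad \sigma^2\to1/\mathcal C_2 .
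\end{equation}

\runin{The activity}
Since $I_m\le\bar\kappa$ and $p_0+a<1$ for $q<1$, the cap at one in \eqref{eq:model} is never reached.
Let $Y_n=I_n/\bar I$ and $u_l(n)=p_l(n)/q$. We measure the activity by $\lambda_n=\E[Y_n\mid\F_n]$. Then
\eqref{eq:model} gives
\begin{equation}\label{eq:u}
 u_l(n)=1-a+a\sum_{m<n}\omega_l(n-m)\,Y_m,\qquad
 \lambda_n=\sum_l\varpi_l\,u_l(n)=1-a+\sum_{m<n}\phi(n-m)\,Y_m .
\end{equation}

\runin{The martingale}
For $t\in[0,1]$ and bounded $g\colon[0,1]\to\mathbb R$, let
\[
 \Delta_n=\frac h\eps\,(Y_n-\lambda_n),\qquad M^\T_t=\sum_{n\le t/h}\Delta_n,\qquad
 M^\T(g)=\sum_{n\le1/h}g(nh)\,\Delta_n .
\]

\runin{The response}
The response $R=\sum_{j\ge1}\phi^{*j}$ is the unique solution of $R=\phi+\phi*R$, and its total mass is
$a/(1-a)=1/\eps$. Hence
\[
 \rho(t)=\frac\eps h\,R\bigl(\lceil t/h\rceil\bigr)\quad\text{for }t>0,\qquad\rho(t)=0\quad\text{for }t\le0,
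\]
is a probability density. We insert $Y_m=\lambda_m+\eps\Delta_m/h$ into \eqref{eq:u} and solve the resulting
renewal equation for $\lambda$. For $n\le1/h$ this gives
\begin{equation}\label{eq:lambda}
 \lambda_n=\E\lambda_n+M^\T\bigl(\rho(nh-\cdot)\bigr),\qquad
 \E\lambda_n=1-a+a\int_0^{nh}\rho(s)\,ds\le1 .
\end{equation}
Summing $hY_m=h\lambda_m+\eps\Delta_m$ over $m\le n$, we obtain at the time $t=nh$
\begin{equation}\label{eq:X}
 \X^\T_t=h\sum_{m\le n}\E\lambda_m+\int_0^t\rho(s)\,M^\T_{t-s}\,ds+\eps M^\T_t .
\end{equation}
The process $\X^\T$ is thus determined by $\rho$ and $M^\T$, which we study in turn.

\section{The response to an update}\label{sec:response}

\subsection{The weights of the horizons}
The horizons enter the Laplace transform of $\rho$ through the increasing function
\[
 S(z)=\sum_l\varpi_l\,\frac{z\tau_l}{\T+z\tau_l},\qquad z>0 .
\]
We estimate it by writing the sum over clusters as an integral.

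\begin{lemma}[Weights of the horizons]\label{lem:weights}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $z_\T\to z>0$, then $S(z_\T)/\eps\to z^\alpha$.
\item $S(z)\ge c\,\eps z^\alpha$ for $1\le z\le\T/\tau_1$.
\item $\nu_l\le C\bar\nu$ for every cluster $l$.
\end{enumerate}
\end{lemma}

The horizons thus act like a continuum with a power-law density, and no desk is much larger than the
average.

\begin{proof}
Let $[\tau]=\tau_l$ for $\tau\in[\tau_l,\Omega\tau_l)$, so that $\tau/\Omega<[\tau]\le\tau$. We have
$\varpi_l=\kappa(\tau_l)\tau_l^{-\alpha}\ln\Omega/\Sigma$ for a normalizing constant $\Sigma$. Hence, for every
function $f$,
\begin{equation}\label{eq:integral}
 \sum_l\varpi_l\,f(\tau_l)=\frac1\Sigma\int_{\tau_1}^{\Omega\tau_K}\kappa([\tau])\,[\tau]^{-\alpha}f([\tau])\,\frac{d\tau}\tau .
\end{equation}
With $f=1$, dominated convergence and (R1) show that $\Sigma\to\Sigma_\infty$.

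For (i), we substitute $\tau=\T x$ in \eqref{eq:integral}. Dominated convergence with the bound
$Cx^{-1-\alpha}\min\{x,1\}$ gives
\[
 \T^\alpha S(z_\T)\to\frac{\kappa_\infty}{\Sigma_\infty}\int_0^\infty\frac{zx}{1+zx}\,x^{-1-\alpha}\,dx=\mathcal C_0z^\alpha .
\]
For (ii), let $y=\T/z\in[\tau_1,\T]$ and keep only $\tau\in[y,2y]$ in \eqref{eq:integral}. There
$y/2\le[\tau]\le2y$, so $[\tau]/(y+[\tau])\ge1/3$ and $S(z)\ge cy^{-\alpha}$. For (iii), note that
$\nu_l/\bar\nu=\varpi_l/\sum_k\varpi_k^2$. Every weight is at most $C\ln\Omega$. At least $\ln2/\ln\Omega$
clusters have $\tau_k\le2\tau_1$, and each of them has a weight of at least $c\ln\Omega$. Hence
$\sum_k\varpi_k^2\ge c\ln\Omega$.
\end{proof}

\subsection{Monotonicity and its consequences}
In general a Laplace transform controls only averages of a function. For a monotone function it also
controls the values.

\begin{lemma}[Monotone response]\label{lem:response}
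The functions $\rho$ and $\G$ are nonnegative and nonincreasing on $(0,\infty)$, and both are at most
$Ct^{\alpha-1}$ for $t\in(0,1]$. Moreover, $\rho\le\eps\T/\tau_1$, and $\rho\to\G$ in $L^1(0,1)$.
\end{lemma}

As $\alpha>1/2$, the integral $\int_0^1\rho^2$ thus stays bounded.

\begin{proof}
Let $D$ be the diagonal matrix with the entries $1-\gamma/\tau_l>0$, and let $x$ be the vector with the
entries $(a\varpi_l\gamma/\tau_l)^{1/2}$, so that $\phi(s)=x^\top D^{s-1}x$. The matrix $P=D+xx^\top$ satisfies
the telescoping identity
\[
 P^{s-1}=D^{s-1}+\sum_{r=1}^{s-1}D^{s-r-1}\,xx^\top P^{r-1}.
\]
Hence $x^\top P^{s-1}x$ solves $R=\phi+\phi*R$ and equals $R(s)$. As $P$ is symmetric and positive definite,
the spectral theorem gives $R(s)=\sum_kb_kd_k^{s-1}$ with finitely many $b_k,d_k>0$. Since $R$ is summable,
every $d_k$ is less than one. Thus $R$ is nonincreasing, and $\rho\le\eps\phi(1)/h\le\eps\T/\tau_1$.

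Next, let $z>0$ and $z'=(e^{zh}-1)/h\ge z$. Summing geometric series, we find
$\sum_s\phi(s)e^{-zsh}=a(1-S(z'))$, and therefore
\begin{equation}\label{eq:laplace}
 \hat\rho(z)=\int_0^\infty e^{-zt}\rho(t)\,dt=\frac{z'}z\,\frac{1-S(z')}{1+S(z')/\eps}.
\end{equation}
For $\tau_1/\T\le t\le1$ we take $z=1/t$, so that $zh\le1$ and $z'\le2z$. Monotonicity and
Lemma~\ref{lem:weights}(ii) give
\[
 e^{-1}\,t\,\rho(t)\le\hat\rho(1/t)\le\frac{2\eps}{S(1/t)}\le Ct^\alpha .
\]
For $t<\tau_1/\T$ we have $\rho(t)\le\eps\T/\tau_1\le Ct^{\alpha-1}$ as well.

Lastly, $\rho(t)\le C\max\{t^{\alpha-1},1\}$ for all $t>0$. By Helly's selection theorem, any sequence of time
scales tending to infinity has a subsequence along which $\rho$ converges pointwise to a nonincreasing
function with the same bound. By dominated convergence, \eqref{eq:laplace} and
Lemma~\ref{lem:weights}(i), the convergence holds in $L^1(0,1)$ and the limit has the Laplace transform
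$1/(1+z^\alpha)$. The limit is therefore a version of $\G$, whichever subsequence we took.
\end{proof}

\section{From the response to the fluctuations}\label{sec:fluct}

We now turn to $M^\T$. Its increments are sums of conditionally independent terms,
\[
 \Delta_n=\sum_ij_{k(i)}\bigl(\xi_i(n)-p_{k(i)}(n)\bigr),\qquad
 j_l=\frac{h\,\nu_l}{\eps\bar I}=\eps\,\sigma^2\,\frac{\nu_l}{\bar\nu}.
\]
The weights $\mu_l=\varpi_l\nu_l/\bar\nu$ sum to one, and $\mu_l\le C\varpi_l$ by Lemma~\ref{lem:weights}(iii).
Since $2Nj_l\,p_l(n)=h\varpi_lu_l(n)/\eps$, there is a constant $A$ with
\begin{equation}\label{eq:jumps}
 j_l\le A\eps,\qquad \sum_ij_{k(i)}^2\,p_{k(i)}(n)=h\sigma^2\sum_l\mu_l\,u_l(n)\le Ah\lambda_n .
\end{equation}

\subsection{The moment bound}
By \eqref{eq:jumps} the activity controls the fluctuations, and by \eqref{eq:lambda} the fluctuations control
the activity. We close this loop with an exponential moment. Let $\|g\|_h^2=h\sum_{n\le1/h}g(nh)^2$.

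\begin{lemma}[Moment bound]\label{lem:moment}
For every $p\ge1$, every $n\le1/h$ and every bounded $g\colon[0,1]\to\mathbb R$,
\[
 \|\lambda_n\|_p\le C_p,\qquad \|M^\T(g)\|_p\le C_p\bigl(\|g\|_h+\eps\sup|g|\bigr).
\]
\end{lemma}

Up to the vanishing term with $\eps$, the martingale $M^\T$ thus obeys the same bound as a Brownian motion.

\begin{proof}
If $\xi$ is a Bernoulli variable with mean $r$ and $|y|\le1$, then
$\E e^{y(\xi-r)}\le e^{r(e^y-1-y)}\le e^{ry^2}$. By \eqref{eq:jumps} and conditional independence,
\begin{equation}\label{eq:mgf}
 \E\bigl[e^{y\Delta_n}\mid\F_n\bigr]\le e^{Ahy^2\lambda_n}\qquad\text{whenever }A\eps|y|\le1 .
\end{equation}
By Lemma~\ref{lem:response} we can fix $\vartheta>0$, independent of $\T$, with $4A\vartheta\int_0^1\rho^2\le1$.
Let
\[
 \Lambda=\max_{n\le1/h}\E\,e^{\vartheta\lambda_n},
\]
which is finite because $\lambda_n\le1/q$. Call $g$ \emph{small} if $2A\eps\sup|g|\le1$ and
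$4A\|g\|_h^2\le\vartheta$. For small $g$, let $L=4Ah\sum_{n\le1/h}g(nh)^2\lambda_n$. Conditioning step by step with
\eqref{eq:mgf} gives $\E e^{2M^\T(g)-L}\le1$. Moreover, $L$ is at most a convex combination of the variables
$\vartheta\lambda_n$, so $\E e^L\le\Lambda$ by Jensen's inequality. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:root}
 \E\,e^{M^\T(g)}\le\bigl(\E\,e^{2M^\T(g)-L}\bigr)^{1/2}\bigl(\E\,e^{L}\bigr)^{1/2}\le\sqrt\Lambda
 \qquad\text{for small }g .
\end{equation}
The function $g=\vartheta\rho(nh-\cdot)$ is small, since $\|g\|_h^2=\vartheta^2\int_0^{nh}\rho^2$ and
$\eps\sup|g|\le\vartheta\eps^2\T/\tau_1\to0$. By \eqref{eq:lambda} and \eqref{eq:root}, we obtain
\[
 \Lambda\le e^{\vartheta}\sqrt\Lambda,\qquad\text{that is,}\qquad\Lambda\le e^{2\vartheta}.
\]
This proves the first claim. For any $g\neq0$, both functions $\pm c\,g/(\|g\|_h+\eps\sup|g|)$ are small for a
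suitable constant $c$. The second claim thus follows from \eqref{eq:root} and $|y|^p\le C_p(e^y+e^{-y})$.
\end{proof}

\subsection{The conditional variance}
The Bernoulli variance $p_l(1-p_l)$ and the identity in \eqref{eq:jumps}, taken cluster by cluster, give
\begin{equation}\label{eq:Q}
 Q^\T_t:=\sum_{n\le t/h}\E\bigl[\Delta_n^2\mid\F_n\bigr]
 =\sigma^2\sum_l\mu_l\,h\sum_{n\le t/h}\bigl(u_l(n)-q\,u_l(n)^2\bigr).
\end{equation}

\begin{lemma}[Conditional variance]\label{lem:variance}
For every $t\in[0,1]$, we have $\E\bigl|\sigma^{-2}Q^\T_t-\X^\T_t\bigr|\le C(\eps+q)$.
\end{lemma}

In the limit, the size of the updates is thus the clock of its own fluctuations.

\begin{proof}
We first treat the squares in \eqref{eq:Q}. Insert $Y_m=\lambda_m+\eps\Delta_m/h$ into the formula \eqref{eq:u} for
$u_l(n)$. The $\Delta_m$ are orthogonal with $\E\Delta_m^2\le Ah$, and $\sum_s\omega_l(s)^2\le\gamma/\tau_1$. By
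Lemma~\ref{lem:moment} and \eqref{eq:regime},
\[
 \|u_l(n)\|_2\le1+\max_{m\le1/h}\|\lambda_m\|_2+\bigl(A\eps^2\T/\tau_1\bigr)^{1/2}\le C .
\]
The squares therefore contribute at most $Cq$ in expectation. For the linear terms, let
$n=\lfloor t/h\rfloor$. Summing the geometric weights in \eqref{eq:u}, we obtain
\begin{equation}\label{eq:summed}
 h\sum_{r\le n}u_l(r)-\X^\T_t=(1-a)\bigl((n+1)h-\X^\T_t\bigr)-ah\sum_{m\le n}\Bigl(1-\frac\gamma{\tau_l}\Bigr)^{n-m}Y_m .
\end{equation}
As $Y_m\ge0$, $\E Y_m\le1$ and $(n+1)h\le2$, the right side has an $L^1$ norm of at most
$4\eps+\min\{2,\tau_l/\T\}$. We average this bound with the weights $\mu_l\le C\varpi_l$. Since
$\min\{2,y\}\le3y/(1+y)$, the result is at most $4\eps+CS(1)$, and $S(1)\le C\eps$ by
Lemma~\ref{lem:weights}(i).
\end{proof}

\section{Roughness}\label{sec:rough}

We now pass to the limit. Besides Doob's inequality, Skorokhod's representation theorem and L\'evy's
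characterization of Brownian motion, we use two textbook criteria. Let
$w(Z,\delta)=\sup_{|t-s|\le\delta}|Z_t-Z_s|$.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item Let $Z^k$ be processes in $D[0,1]$ with tight initial values, and suppose that
$\lim_{\delta\to0}\limsup_k\mathbb P(w(Z^k,\delta)>\eta)=0$ for every $\eta>0$. Then $(Z^k)$ is tight and all its
limits are continuous \cite[Theorem~15.5]{Bil68}.
\item If $H>0$ and $\|Z_t-Z_s\|_p\le C_p|t-s|^H$ for all $s,t\in[0,1]$ and all $p\ge1$, then $Z$ has a version
that is H\"older continuous of every order below $H$ \cite[Theorem~I.2.1]{RY99}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take a limit $M$ of the martingales and build everything else from it.

\runin{Tightness}
Cover $[0,1]$ by $\lceil1/\delta\rceil$ intervals of length $\delta$. On each of them we apply Doob's inequality
in $L^4$ and then Lemma~\ref{lem:moment} with the indicator of the interval. This gives
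\[
 \limsup_{\T\to\infty}\E\,w(M^\T,\delta)^4\le\limsup_{\T\to\infty}\frac C\delta\bigl(\sqrt{\delta+h}+\eps\bigr)^4=C\delta .
\]
Also $\E(M^\T_0)^2\le Ah\to0$. By (C1), any sequence $\T_k\to\infty$ has a subsequence along which $M^\T$
converges in law to a continuous process $M$ with $M_0=0$. We work along this subsequence, and by
Skorokhod's representation we may assume that $M^\T\to M$ uniformly, almost surely. As $\rho\to\G$ in
$L^1(0,1)$, it follows from \eqref{eq:lambda} and \eqref{eq:X} that $\X^\T$ converges uniformly to the continuous
nondecreasing process
\begin{equation}\label{eq:Xlimit}
 \X_t=\int_0^tF(s)\,ds+\int_0^t\G(s)\,M_{t-s}\,ds .
\end{equation}
This proves relative compactness. By passing to a further subsequence, we also see that every limit of
$\X^{\T_k}$ has this form.

\runin{The quadratic variation}
Let $s<t$, and let $\Psi$ be a bounded continuous function of finitely many values of a path at times up to
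$s$. The increments over $[s,t]$ of the martingales $M^\T$ and $(M^\T)^2-Q^\T$ are orthogonal to $\Psi(M^\T)$.
By Lemma~\ref{lem:variance} we may replace $Q^\T$ by $\sigma^2\X^\T$ at the cost of a vanishing error. By
Lemma~\ref{lem:moment} and \eqref{eq:X}, the variables $(M^\T_t)^2$ and $\X^\T_t$ are bounded in $L^2$, and hence
uniformly integrable. Both relations thus pass to the limit. As $\X$ is adapted to the filtration of $M$ by
\eqref{eq:Xlimit}, the processes $M$ and $M^2-\X/\mathcal C_2$ are martingales in that filtration. Therefore
$\langle M\rangle=\X/\mathcal C_2$.

\runin{The derivative}
If $g$ is a finite linear combination of indicators $\mathbf 1_{(s,t]}$, then $M^\T(g)\to\int g\,dM$ and
$\|g\|_h\to\|g\|_{L^2(0,1)}$. Lemma~\ref{lem:moment} and Fatou's lemma give
\begin{equation}\label{eq:bound}
 \Bigl\|\int_0^1g\,dM\Bigr\|_p\le C_p\,\|g\|_{L^2(0,1)} .
\end{equation}
In particular $\E[\langle M\rangle_t-\langle M\rangle_s]\le C(t-s)$, so the It\^o integral is a bounded map from
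$L^2(0,1)$ to $L^2(\mathbb P)$. By density and Fatou's lemma, \eqref{eq:bound} holds for every
$g\in L^2(0,1)$. We may thus define
\[
 V_t=F(t)+\int_0^t\G(t-s)\,dM_s .
\]
Let $0\le t<t+\delta\le1$. As $\G$ is nonnegative and nonincreasing,
$(\G(s)-\G(s+\delta))^2\le\G(s)^2-\G(s+\delta)^2$ for $s>0$. Hence
\[
 \begin{aligned}
 \bigl\|\G(t+\delta-\cdot)-\G(t-\cdot)\bigr\|_{L^2(0,1)}^2
 &\le\int_0^\delta\G(s)^2\,ds+\int_0^t\bigl(\G(s)^2-\G(s+\delta)^2\bigr)\,ds\\
 &\le2\int_0^\delta\G(s)^2\,ds\le C\delta^{2\alpha-1}.
 \end{aligned}
\]
Together with $F(t+\delta)-F(t)\le C\delta^\alpha$ and \eqref{eq:bound}, this gives
$\|V_{t+\delta}-V_t\|_p\le C_p\delta^{\alpha-1/2}$. By (C2) we may take $V$ to be H\"older continuous of every order
below $\alpha-1/2$.

The last display also shows that $r\mapsto\G(r-\cdot)$ is continuous in $L^2(0,1)$, so its integral over $r$
commutes with the bounded map $g\mapsto\int g\,dM$. Integrating by parts, we obtain
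\[
 \int_0^t\bigl(V_r-F(r)\bigr)\,dr=\int_0^tF(t-s)\,dM_s=\int_0^t\G(t-s)\,M_s\,ds .
\]
By \eqref{eq:Xlimit} and continuity, almost surely $\X_t=\int_0^tV_r\,dr$ for all $t$. Thus $\X$ is continuously
differentiable with $\X'=V\ge0$.

\runin{The Brownian motion}
We enlarge the space by an independent Brownian motion $\tilde B$ and let
\[
 B_t=\sqrt{\mathcal C_2}\int_0^t\mathbf 1_{\{V_s>0\}}\,V_s^{-1/2}\,dM_s+\int_0^t\mathbf 1_{\{V_s=0\}}\,d\tilde B_s .
\]
Since $d\langle M\rangle_t=V_t\,dt/\mathcal C_2$, we have $\langle B\rangle_t=t$ and
$dM=\sqrt{V/\mathcal C_2}\,dB$. By L\'evy's characterization $B$ is a Brownian motion, and the definition of $V$
becomes \eqref{eq:limit}.
\end{proof}

\runin{The mid price}
In \cite[Section~5.3]{Ram26}, an acting desk changes the next move $\theta_{n+1}$ of the mid price by its
contribution, with a sign that is known before it acts. The fluctuation of this move is therefore
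\[
 \theta_{n+1}-\E[\theta_{n+1}\mid\F_n]=\sum_is_i(n)\,\nu_{k(i)}\bigl(\xi_i(n)-p_{k(i)}(n)\bigr)
\]
with $\F_n$-measurable signs $s_i(n)\in\{-1,1\}$. Its rescaled sum is
\[
 \mathcal P^\T_t=\Bigl(\frac{h}{\bar I\,\bar\nu}\Bigr)^{1/2}\sum_{n\le t/h}\bigl(\theta_{n+1}-\E[\theta_{n+1}\mid\F_n]\bigr).
\]

\begin{corollary}[{Rough volatility of the mid price \cite[Corollary~5.12]{Ram26}}]\label{cor:mid}
Along any sequence $\T_k\to\infty$, the laws of $(\mathcal P^{\T_k},\X^{\T_k})$ are relatively compact. For each
limit $(\mathcal P,\X)$ there is, on a suitable probability space, a Brownian motion $W$ with
$\mathcal P_t=\int_0^t\sqrt{\X'_s}\,dW_s$.
\end{corollary}

The solution of \eqref{eq:limit} is thus the squared volatility of the mid price.

\begin{proof}
The martingale $\sigma\mathcal P^\T$ is $M^\T$ with the signs $s_i(n)$ inserted. The signs change neither the bound
\eqref{eq:mgf} nor the conditional variances. Hence \eqref{eq:root} holds for $\sigma\mathcal P^\T$ with the same
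$\Lambda$, and so does Lemma~\ref{lem:moment}. We apply the first two steps of the proof of
Theorem~\ref{thm:main} to the pair $(M^\T,\mathcal P^\T)$, with $\Psi$ depending on both paths. They give tightness
and show that each limit $\mathcal P$ is a continuous martingale with $\langle\mathcal P\rangle=\X$ in the filtration
of $(M,\mathcal P)$. The last step, with $\mathcal P$ in place of $\sqrt{\mathcal C_2}\,M$, constructs $W$.
\end{proof}

\section{Conclusion}

The rough limit of the market of \cite{Ram26} had so far been reached through the limit theory of Hawkes
processes. We obtained it directly from two features of the desks. Their memories are geometric, which
makes the response monotone, and their actions are conditionally independent and small, which makes an
exponential moment bound itself. The resulting moment bound survives the limit, where the exponent
$\alpha-1/2$ is read off from $\int_0^\delta\G^2\le C\delta^{2\alpha-1}$.

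Like the original theorem, the argument concerns frozen contributions of the desks and $\alpha>1/2$. For
$\alpha\le1/2$ the function $\G$ is not square integrable, and Lemma~\ref{lem:moment} would need a replacement.

\end{document}
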